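# A simpler proof of the Kaplan–Zhao comparison of latent interquantile ranges

Claude

*Autonomous unpublished manuscript*

**Summary.** Kaplan and Zhao (2023) show that when two ordinal CDFs cross, certain interquantile ranges are wider in one latent distribution than in the other, provided the two groups' thresholds differ by a common constant. We give a simpler proof, valid for arbitrary latent distributions. First, we bound the difference between the latent quantile functions by the threshold shift at a single category. Using this bound twice gives their theorem. Using it once gives their between-group theorem, in which one group has weakly lower thresholds. Second, we replace their three coverage proofs for inner confidence sets with one. This part assumes independent samples and asymptotically normal CDF estimators with consistently estimated, positive variances; a zero variance is allowed when the corresponding confidence limits hold surely.

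**Keywords:** Confidence set, Dispersive order, Ordinal data, Partial identification, Quantiles.

## 1. Introduction

This note simplifies the proof of the main identification result of Kaplan and Zhao (2023), henceforth KZ. In their setting, two groups answer the same ordinal question, such as a rating of their own health. Each answer reveals only where a latent value lies among some unknown thresholds. Bond and Lang (2019) explain why such data can almost never rank latent means.

KZ show that the data can still rank some features based on quantiles. Their Theorem 2.1 concerns within-group inequality. If the groups' thresholds differ by a common constant, then a crossing of the ordinal CDFs orders certain latent interquantile ranges. Their Theorem 2.2 concerns between-group inequality. If the second group's thresholds are weakly lower and its ordinal CDF is higher at some category, then certain latent quantiles are higher in the first group.

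We show that these theorems are two uses of one inequality. Let $D$ be the second group's latent quantile function minus the first group's, and let $\Delta$ be the common threshold shift. At any quantile index lying between the two ordinal CDF values of a category, the order of those values tells us on which side of $\Delta$ the difference $D$ lies. A crossing therefore gives
$$D(\tau_1)<\Delta<D(\tau_2),$$
and $D(\tau_1)<D(\tau_2)$ is the desired comparison of interquantile ranges.

The only earlier proof we know is that of KZ. It derives four quantile bounds, combines them into two bounds on interquantile ranges, and connects those through the distance between two thresholds. The between-group theorem then receives a separate proof. Our argument handles one category at a time, and it needs neither a bound on an interquantile range nor the distance between thresholds. The original proof is already elementary, and our bound is essentially the between-group argument of KZ with the shift retained. The simplification is that the within-group theorem needs no argument of its own.

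The ingredients are classical. Comparing distributions through their quantile difference goes back at least to Doksum (1974). Monotonicity of that difference is the spread ordering of Bickel and Lehmann (1979), which Shaked (1982) relates to crossings of shifted CDFs. Our proof is a two-point version of that connection. Chernozhukov et al. (2020) also bound quantile differences by inverting bounds on CDFs.

For inference, KZ prove the validity of three inner confidence sets separately. We keep their strategy of combining confidence limits from two independent samples, a device also discussed by Goldman and Kaplan (2018). Under their sampling assumptions, with the treatment of zero variances made explicit, one statement about intervals covers all three sets.

Section 2 gives the identification results, Section 3 treats confidence sets, and Section 4 revisits an example. Proofs are in Appendix A. Numbered results of KZ refer to the arXiv version. We abbreviate confidence set (CS) and cumulative distribution function (CDF).

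## 2. Identification of latent relationships

Section 2.1 sets up the model of KZ. Section 2.2 gives the bound and the main theorem, and Section 2.3 applies the same bound between groups.

### 2.1. Setting and assumptions

Latent real random variables $X^*$ and $Y^*$ have CDFs $F_X^*$ and $F_Y^*$, which may be continuous, discrete, or mixed. We observe ordinal variables $X,Y\in\{1,\ldots,J\}$ with CDFs $F_X$ and $F_Y$. The indices $j$ and $k$ always lie in $\{1,\ldots,J-1\}$.

**Assumption 2.1.** *There are real constants $\gamma_j$ and $\Delta_j$ such that $X\le j$ iff $X^*\le\gamma_j$, and $Y\le j$ iff $Y^*\le\gamma_j+\Delta_j$. Hence $F_X(j)=F_X^*(\gamma_j)$ and $F_Y(j)=F_Y^*(\gamma_j+\Delta_j)$.*

Each theorem in this section adds one of two restrictions on the shifts.

**Assumption 2.2.** *All shifts are equal: $\Delta_j=\Delta$ for every $j$.*

**Assumption 2.3.** *No shift is positive: $\Delta_j\le0$ for every $j$.*

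The quantile function of a CDF $F$ is $Q(\tau)=\inf\{x:F(x)\ge\tau\}$ for $0<\tau\le1$, with $\inf\emptyset=\infty$. Because $F$ is nondecreasing and right-continuous, the set in this definition is $[Q(\tau),\infty)$. That is, for real $x$,
$$Q(\tau)\le x\iff\tau\le F(x).\tag{2.1}$$
This standard equivalence (e.g., Embrechts and Hofert, 2013) is the only property of quantiles we use.

Write $Q_X^*$ and $Q_Y^*$ for the latent quantile functions, and define
$$D(\tau)\equiv Q_Y^*(\tau)-Q_X^*(\tau),\qquad
\mathcal T_{Xj}\equiv(F_X(j),F_Y(j)],\qquad
\mathcal T_{Yj}\equiv(F_Y(j),F_X(j)],$$
where $(a,b]$ is empty if $a\ge b$.

### 2.2. Within-group inequality

For intuition, suppose 20% of the $X$ group and 30% of the $Y$ group report category $j$ or lower. The lower quartile of $Y^*$ is then at most $\gamma_j+\Delta_j$, while that of $X^*$ exceeds $\gamma_j$. The unknown $\gamma_j$ cancels from their difference, leaving $D(0.25)<\Delta_j$. Lemma 2.1 records this for a general index.

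**Lemma 2.1.** *Under Assumption 2.1, $D<\Delta_j$ on $\mathcal T_{Xj}$ and $D>\Delta_j$ on $\mathcal T_{Yj}$.*

When the ordinal CDFs cross, each half of the lemma applies at one category. This gives the main theorem of KZ.[^1]

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $j<k$. If $F_X(j)<F_Y(j)$ and $F_Y(k)<F_X(k)$, then*
$$Q_X^*(\tau_2)-Q_X^*(\tau_1)<Q_Y^*(\tau_2)-Q_Y^*(\tau_1)\tag{2.2}$$
*for all $\tau_1\in\mathcal T_{Xj}$ and $\tau_2\in\mathcal T_{Yk}$. If both inequalities between the ordinal CDFs are reversed, then (2.2) is reversed for all $\tau_1\in\mathcal T_{Yj}$ and $\tau_2\in\mathcal T_{Xk}$.*

The condition $j<k$ serves only to make the two sides interquantile ranges: in the first case it gives $\tau_1\le F_Y(j)\le F_Y(k)<\tau_2$. The proof also shows that Assumption 2.2 can be weakened to $\Delta_j\le\Delta_k$ for the first conclusion, and to $\Delta_j\ge\Delta_k$ for the second. The argument of KZ could be adapted to give this as well.

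A single crossing, the pattern behind the median-preserving spread of Allison and Foster (2004), lets us pool categories.

**Corollary 2.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose $F_X(j)<F_Y(j)$ for $j\le m$ and $F_X(k)>F_Y(k)$ for $k>m$. Then (2.2) holds for all $\tau_1\in\bigcup_{j\le m}\mathcal T_{Xj}$ and $\tau_2\in\bigcup_{k>m}\mathcal T_{Yk}$.*

[^1]: The statement in KZ prints the interval for $\tau_2$ with $j$ in place of $k$, which would make it empty. We use the intervals from their proof, including the exchange of $X$ and $Y$ in the reversed case.

### 2.3. Between-group inequality

To rank the quantiles themselves, we need the sign of $D$. Lemma 2.1 supplies it when the shift is nonpositive.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.3, $Q_X^*(\tau)>Q_Y^*(\tau)$ for every $\tau\in\bigcup_j\mathcal T_{Xj}$.*

## 3. Confidence sets for latent inequality

An inner CS for a set $\mathcal S$ is a random set $\hat{\mathcal S}$ with $\mathrm P(\hat{\mathcal S}\subseteq\mathcal S)\ge1-\alpha+o(1)$, where $0<\alpha<1$. Every target set in KZ is built from the intervals $\mathcal T_{Xj}$ and $\mathcal T_{Yk}$ by unions and Cartesian products. Both operations preserve inclusion, so it is enough to treat the intervals jointly.

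For $G\in\{X,Y\}$, let $\hat F_G$ be the empirical CDF from a sample of size $n_G$. Limits are taken as $n_X,n_Y\to\infty$.

**Assumption 3.1.** *The two samples are independent of each other.*

**Assumption 3.2.** *For each $G$, the vector with entries $\sqrt{n_G}[\hat F_G(j)-F_G(j)]$ converges in distribution to $\mathrm N(0,\Sigma_G)$, and sample $G$ provides a consistent estimator $\hat\Sigma_G$.*

Define the standard errors and $t$-statistics
$$\hat s_G(j)\equiv\sqrt{\hat\Sigma_{G,jj}/n_G},\qquad
\hat t_G(j)\equiv\frac{\hat F_G(j)-F_G(j)}{\hat s_G(j)}.$$
Like the critical values of KZ, these presuppose $\Sigma_{G,jj}>0$. KZ also allow a zero variance, relying on the corresponding confidence limits holding with probability one. We allow it under that same condition, and omit such coordinates from the maxima below.[^2]

[^2]: The condition is automatic under iid sampling with the usual variance estimator, because a zero variance means $\hat F_G(j)=F_G(j)\in\{0,1\}$. It cannot be dropped in general. Let $J=2$, let the $X$ sample alternate between the categories from a fair-coin start, and take $\hat\Sigma_X=0$ and $F_Y(1)>1/2$. For odd $n_X$, the estimated interval then wrongly contains $1/2$ with probability tending to $1/2$.

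**Method 3.1.** *Fix $A,B\subseteq\{1,\ldots,J-1\}$, not both empty, and let*
$$\hat T_X\equiv\max\{-\hat t_X(j),\ \hat t_X(k):j\in A,\ k\in B\},\qquad
\hat T_Y\equiv\max\{\hat t_Y(j),\ -\hat t_Y(k):j\in A,\ k\in B\},$$
*where an empty index set contributes no terms of its own. Let $T_G$ have the limiting distribution of $\hat T_G$, and let $c_G$ solve $\mathrm P(T_G\le c_G)=\sqrt{1-\alpha}$. For $j\in A$ and $k\in B$, set*
$$\hat{\mathcal T}_{Xj}\equiv\bigl(\hat F_X(j)+c_X\hat s_X(j),\ \hat F_Y(j)-c_Y\hat s_Y(j)\bigr],$$
$$\hat{\mathcal T}_{Yk}\equiv\bigl(\hat F_Y(k)+c_Y\hat s_Y(k),\ \hat F_X(k)-c_X\hat s_X(k)\bigr].$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose any confidence limit with $\Sigma_{G,jj}=0$ holds with probability one. Then*
$$\mathrm P\bigl(\hat{\mathcal T}_{Xj}\subseteq\mathcal T_{Xj}\text{ for all }j\in A,\ \ \hat{\mathcal T}_{Yk}\subseteq\mathcal T_{Yk}\text{ for all }k\in B\bigr)\ge1-\alpha+o(1).$$
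*Consequently, any union of these intervals, or of their products, has an inner CS obtained by replacing each interval with its estimate.*

The three coverage theorems of KZ are the following cases. The last column gives their notation for the critical values, with $z_p$ the standard normal $p$-quantile.[^3]

| Result in KZ | Target set | $A$ | $B$ | $(c_X,c_Y)$ |
|---|---|---|---|---|
| Theorem 3.1 | $\bigcup_j\mathcal T_{Xj}$ | all | $\emptyset$ | $(z_{1-\tilde\alpha},z_{1-\tilde\beta})$ |
| Theorem 3.2 | $\mathcal T_{Xj}\times\mathcal T_{Yk}$ | $\{j\}$ | $\{k\}$ | $(z_{1-\tilde\alpha},z_{1-\tilde\beta})$ |
| Theorem 3.3 | $\bigcup_{j<k}\mathcal T_{Xj}\times\mathcal T_{Yk}$ | all | all | $(z_{1-\tilde\alpha/2},z_{1-\tilde\beta/2})$ |

[^3]: In the first row, KZ use the lower tail of $\min_j\hat t_X(j)=-\hat T_X$, which is equivalent. In the second row, we read the last endpoint in their Method 3.2 with index $k$ rather than the printed $j$.

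## 4. Empirical illustration

KZ estimate the distribution of self-reported health among U.S. men in poverty in 2006 ($X$) and 2008 ($Y$). Treat their estimates as population values, and impose Assumptions 2.1 and 2.2. At the second category, $F_X(2)=0.156$ and $F_Y(2)=0.166$, so $D(0.16)<\Delta$. At the fourth, $F_Y(4)=0.671$ and $F_X(4)=0.706$, so $D(0.70)>\Delta$. Thus the latent 70th percentile rose by more than the thresholds did, and the 16th percentile by less. Whatever the value of $\Delta$, the distance between these percentiles widened, as KZ conclude.

## 5. Conclusion

In the threshold model, a gap between two ordinal CDFs at one category compares a latent quantile difference with that category's threshold shift. Under their respective restrictions on the shifts, both identification theorems of KZ follow immediately from this comparison. Their three inner confidence sets likewise follow from one joint statement about the intervals on which the comparison applies.

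## Appendix A. Proofs of results

**Proof of Lemma 2.1.** Let $\tau\in\mathcal T_{Xj}$, so $F_X^*(\gamma_j)<\tau\le F_Y^*(\gamma_j+\Delta_j)$. By (2.1),
$$Q_Y^*(\tau)-\Delta_j\le\gamma_j<Q_X^*(\tau),\tag{A.1}$$
so $D(\tau)<\Delta_j$. Exchanging the groups negates both $D$ and $\Delta_j$, which gives the second claim. ∎

**Proof of Theorem 2.1.** Lemma 2.1 gives $D(\tau_1)<\Delta<D(\tau_2)$, and $D(\tau_1)<D(\tau_2)$ rearranges to (2.2). Exchanging the groups gives the reversed case.[^4] ∎

[^4]: A quantile can be infinite only at $\tau=1$, and this causes no difficulty. In (A.1) only $Q_X^*(\tau)$ can be infinite, so $D(\tau)$ is well defined. In (2.2) only $Q_Y^*(\tau_2)$ can be infinite, because $\tau_1<\tau_2\le1$ and $Q_X^*(\tau_2)\le\gamma_k$.

**Proof of Corollary 2.1.** Each such pair lies in $\mathcal T_{Xj}\times\mathcal T_{Yk}$ for some $j\le m<k$, so Theorem 2.1 applies. ∎

**Proof of Theorem 2.2.** On $\mathcal T_{Xj}$, Lemma 2.1 gives $D<\Delta_j\le0$. ∎

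**Proof of Theorem 3.1.** Let $E_G$ be the event that every left endpoint computed from sample $G$ is at least its population value, and every right endpoint computed from sample $G$ is at most its population value. On $E_X\cap E_Y$, all the stated inclusions hold.

Endpoints with zero variance satisfy their requirements with probability one. If sample $G$ has no others, then $\mathrm P(E_G)=1$. Otherwise, the remaining standard errors are positive with probability tending to one, and when they are, $E_G$ is the event $\hat T_G\le c_G$.

By Assumption 3.2, Slutsky's theorem, and the continuous mapping theorem, $\hat T_G$ converges in distribution to a maximum $T_G$ of finitely many standard normal variables. This maximum has no atoms, since it can equal a given number only if one of those variables does. Hence $c_G$ exists and $\mathrm P(E_G)\to\sqrt{1-\alpha}$. By Assumption 3.1,
$$\mathrm P(E_X\cap E_Y)=\mathrm P(E_X)\,\mathrm P(E_Y)\ge1-\alpha+o(1).$$
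The last claim follows because unions and products preserve inclusion. ∎

## References

Allison, R. A. and J. E. Foster (2004). Measuring health inequality using qualitative data. *Journal of Health Economics* 23, 505–524.

Bickel, P. J. and E. L. Lehmann (1979). Descriptive statistics for nonparametric models IV. Spread. In J. Jurečková (Ed.), *Contributions to Statistics*, 33–40. Reidel.

Bond, T. N. and K. Lang (2019). The sad truth about happiness scales. *Journal of Political Economy* 127, 1629–1640.

Chernozhukov, V., I. Fernández-Val, B. Melly, and K. Wüthrich (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *Journal of the American Statistical Association* 115, 123–137.

Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *Annals of Statistics* 2, 267–277.

Embrechts, P. and M. Hofert (2013). A note on generalized inverses. *Mathematical Methods of Operations Research* 77, 423–432.

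Goldman, M. and D. M. Kaplan (2018). Comparing distributions by multiple testing across quantiles or CDF values. *Journal of Econometrics* 206, 143–166.

Kaplan, D. M. and W. Zhao (2023). Comparing latent inequality with ordinal data. *Econometrics Journal* 26, 189–214. Also arXiv:2501.05338 (2025).

Shaked, M. (1982). Dispersive ordering of distributions. *Journal of Applied Probability* 19, 310–320.
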